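# Nearly Efficient Rank-Breaking for Symmetric Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much statistical efficiency is lost when rankings of $m$ alternatives from a symmetric *random utility model (RUM)* are broken into pairwise comparisons, and we show how to avoid the loss. For Gaussian RUMs, consistency forces composite marginal likelihood to use the uniform breaking. We prove that at some parameter, every regular estimator based on this breaking has asymptotic variance at least $m^{1/2-o(1)}$ times the Cramér–Rao bound. We give closed-form likelihood weights that attain this exponent. For logistic noise the exponent is $1$.

We then construct a breaking that uses only adjacent positions, and we remove its bias by recentering. The estimator maximizes a concave function that depends on the data through $m$ statistics. For smooth symmetric log-concave noise, it is within a factor $O(\ln m)$ of the Cramér–Rao bound at every parameter and for every contrast. For exponential tails the factor is a constant. The proof also determines the Fisher information of a ranking up to the same factors.

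## 1 Introduction

In a random utility model (Thurstone, 1927), an agent adds independent noise to the mean utility of each alternative and reports the resulting order. Outside the Plackett–Luce model, maximum likelihood requires an integral for every distinct ranking at every iteration. *Rank-breaking* avoids this by first reducing the data to weighted counts of pairwise comparisons (Azari Soufiani et al., 2013; 2014). The basic statistical question is how much accuracy this reduction costs.

Zhao and Xia (2018) introduced a general framework, $\mathrm{RBCML}(\mathcal G,\mathcal W)$, in which a breaking $\mathcal G$ weights pairs of positions and a vector $\mathcal W$ weights pairs of alternatives in a composite likelihood. For a class of symmetric RUMs that includes the Gaussian one, they showed that only the uniform breaking $\mathcal G_{\rm u}$ is consistent, and they recommended it for symmetric RUMs. They left the optimal choice of $\mathcal G$ and $\mathcal W$ open, and used the uniform weights $\mathcal W_{\rm u}$ for Gaussian data.

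**Our Contributions.** We compare estimators with the Cramér–Rao bound of the complete rankings, with no restriction on the number of alternatives or on their means. Table 1 lists the results. They support the following conclusion.

*For symmetric RUMs, uniform breaking can lose a factor polynomial in $m$, whatever is done with the counts afterwards. A weighted adjacent breaking, once recentered, loses at most a logarithmic factor.*

| Noise | $\mathrm{RBCML}(\mathcal G_{\rm u},\mathcal W_{\rm u})$ | Best estimator based on $\mathcal G_{\rm u}$ | Recentered adjacent breaking |
|---|---|---|---|
| Gaussian | $\ge m^{2/3-o(1)}$ | $m^{1/2+o(1)}$ | $O(\ln m)$ |
| Exponential tails | $m^{1-o(1)}$ | $m^{1-o(1)}$ | $O(1)$ |
| Any noise in Definition 1 | $\ge m^{1/4-o(1)}$ | $\ge m^{1/4-o(1)}$ | $O(\ln m)$ |

*Table 1. Worst-case ratio of asymptotic variance to the Cramér–Rao bound. The lower bounds in the last row hold for infinitely many $m$.*

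**Theoretical contributions.** Our main result, Theorem 3, is the last column. It rests on an explicit approximation to the Fisher information of a ranking (Theorem 2). Theorems 4 and 5 give the other columns.

The loss has a simple source. Consider an alternative that lies well below a large crowd. The variance of its number of pairwise wins comes from rare rankings in which it lands inside the crowd and collects many wins at once. These drown out the more frequent, informative event that it just beats the crowd's worst member. Weights on alternatives cannot separate the two events, but weights on positions can.

**Algorithmic contributions.** Algorithm 1 attains the last column after one pass over $n$ rankings with $O(mn)$ counter updates. Its optimization stage does not revisit the data. Within RBCML, Theorem 5 gives closed-form weights for Gaussian RUMs that are worst-case optimal up to logarithmic factors.

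**Related Work and Discussions.** For Plackett–Luce, Hajek et al. (2014) and Khetan and Oh (2016) compare rank-breaking with the Cramér–Rao bound, with constants that depend on the range of the means. Han and Xu (2023) compare full and pairwise likelihoods in that model when the range and the ranking length are bounded. Vojnovic and Yun (2017) treat general noise for top choices. Alovisetti et al. (2026) show that, under log-concave noise, pairwise counts recover an approximate order with nearly optimal worst-case sample size. That is compatible with our lower bounds, which concern the values of the means and compare estimators at the same parameter.

Classical rank theory treats nearly equal means. There, normal scores are efficient for Gaussian noise (Chernoff and Savage, 1958), and the Wilcoxon statistic, which counts pairwise wins, loses less than 5% (Hodges and Lehmann, 1956). The polynomial loss is invisible in that regime.

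Several of our ingredients have precedents.

- The objective (2) is the Fenchel–Young loss of a perturbed sorting problem. Berthet et al. (2020) introduced it and gave its asymptotic covariance. Our contribution is the choice of scores and the efficiency guarantee.
- Cuzick (1988) used quantiles of the fitted mixture as scores in rank regression. Our scores are a regularized version of these.
- Subtracting an infinitesimal monotone transformation from the likelihood score is standard in transformation models (Bickel and Ritov, 1997). We add a cutoff that depends on the other utilities, which makes the bound effective for every finite $m$.
- Lemma 4 is in the spirit of Hájek's (1968) variance inequality. Inequality (6) resembles a bound for Gaussian mixtures of Jiang and Zhang (2009).

## 2 Preliminaries

There are $m\ge2$ alternatives $a_1,\dots,a_m$, and the data are $n$ independent rankings.

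**Definition 1 (Smooth symmetric RUM).** Let $\pi=e^{-V}$ be a density, where $V$ is even, twice continuously differentiable, and satisfies $0\le V''\le L$. Given $\theta\in\mathbb R^m$, a ranking $R$ orders the utilities $X_i=\theta_i+\varepsilon_i$, where the $\varepsilon_i$ are independent with density $\pi$.

All RUMs below are of this kind. Put $\psi=V'$ and
$$M=\begin{cases}1&\text{if $\psi$ is bounded (exponential tails)},\\ 1+\ln m&\text{otherwise.}\end{cases}$$
Logistic noise falls in the first case and Gaussian noise in the second.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend **only on $\pi$**. Symmetric matrices are compared in the semidefinite order, and $A[v]=v^\top Av$. The *Laplacian with weights $A_{ij}$* is the form $A[v]=\sum_{i<j}A_{ij}(v_i-v_j)^2$.

We describe parameters up to a common shift. Estimates are normalized by $\theta_m=0$, so we delete the last row and column of each matrix in formulas involving inverses.

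Let $F$ be the CDF of $\pi$, let $\bar F=1-F$, and let $\ell=1+|\psi|$. Write $\varphi=\pi*\pi$ for the density of $\varepsilon_1-\varepsilon_2$, and put $p(d)=\int_d^\infty\varphi$ and $d_{ij}=|\theta_i-\theta_j|$. The functions $f_i,F_i,\psi_i,\ell_i$ are $\pi,F,\psi,\ell$ evaluated at $x-\theta_i$. Define the following functions of $x$:
$$\rho=\sum_if_i,\qquad \mu=\sum_iF_i,\qquad q_i=F_i(1-F_i),\qquad \sigma^2=\sum_iq_i,\qquad \lambda=\min_i|\psi_i|.$$
The number of utilities below $x$ has mean $\mu(x)$ and variance $\sigma^2(x)$.

Let $I=I(\theta)$ be the Fisher information of one ranking.

**Definition 2 (Inefficiency).** If the limit law of $\sqrt n(\hat\theta-\theta)$ has covariance $\Sigma$, the *inefficiency* of $\hat\theta$ at $\theta$ is $\max_{z\ne0}\Sigma[z]/I^{-1}[z]$.

The inefficiency also bounds $\operatorname{tr}\Sigma/\operatorname{tr}I^{-1}$, the corresponding ratio for the $n\times$MSE criterion of Zhao and Xia. Our estimators have covariances of the form $H^{-1}QH^{-1}$, and we will use the implication
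$$Q\preceq C_1H,\quad I\preceq C_2H\quad\Longrightarrow\quad H^{-1}QH^{-1}\preceq C_1C_2\,I^{-1}.\tag{1}$$

A *breaking* $\mathcal G$ assigns a nonnegative weight to each pair of positions. Let $\kappa_{ij}$ be the average weight per ranking of the comparisons $a_i\succ a_j$. The estimator $\mathrm{RBCML}(\mathcal G,\mathcal W)$ maximizes $\sum_{i\ne j}w_{ij}\kappa_{ij}\ln\Pr_\theta(a_i\succ a_j)$. Under $\mathcal G_{\rm u}$, $\kappa_{ij}$ is the sample mean of $B_{ij}=\mathbf 1\{X_i>X_j\}$, and we call the numbers $n\kappa_{ij}$ the *pairwise counts*.

Theorem 9 of Zhao and Xia (2018) concerns symmetric $\pi$ with $\psi$ increasing and unbounded. It states that RBCML is consistent exactly when $\mathcal G$ is uniform and $\mathcal W$ is connected and symmetric. We use this only to interpret our lower bounds.

## 3 Recentered Adjacent Breaking

We number positions from the bottom, so $a_i$ has position $r_i=\#\{l:X_l\le X_i\}$. Given positive increments $b_1,\dots,b_{m-1}$, define scores $s_k=\sum_{l<k}b_l$, and let $S_i=s_{r_i}$.

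These scores come from a breaking. Let $\bar s$ be their mean, and give the edge $\{k,k+1\}$ the positive weight $\sum_{l>k}(s_l-\bar s)$. The weighted wins minus the weighted losses of $a_i$ then equal $S_i-\bar s$. Instead of inserting this breaking into a pairwise likelihood, we match the scores to their exact expectations.

**Definition 3 (Recentered adjacent breaking).** Let $\bar S$ be the sample mean of $S$. The estimator $\mathrm{RAB}(b)$ maximizes
$$\langle\theta,\bar S\rangle-\Phi(\theta),\qquad \Phi(\theta)=E_\theta\sum_is_{r_i}X_i.\tag{2}$$

For $i\ne j$, let $K_{ij}(x)=1+\#\{l\notin\{i,j\}:X_l<x\}$. If $X_i$ and $X_j$ cross at $x$, they exchange positions $K_{ij}(x)$ and $K_{ij}(x)+1$.

**Theorem 1 (Consistency and asymptotic normality).** The objective (2) is strictly concave on $\{\theta_m=0\}$. The estimator $\mathrm{RAB}(b)$ is consistent and asymptotically normal with covariance $H^{-1}QH^{-1}$, where $Q=\operatorname{Cov}(S)$ and $H$ is the Laplacian with weights
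$$H_{ij}=\int f_i(x)f_j(x)\,E\,b_{K_{ij}(x)}\,dx.\tag{3}$$
The limit is unchanged if $b$ is replaced by a consistent estimate of $b$.

**Proof:** Away from ties, the gradient of $\sum_is_{r_i}X_i$ in $X$ is $S$, so $\nabla\Phi=ES$. For $j\ne i$,
$$ES_i=\int f_i(x)\,E\big[s_{K_{ij}(x)}+F_j(x)\,b_{K_{ij}(x)}\big]\,dx .$$
Only $F_j$ depends on $\theta_j$, so $\partial ES_i/\partial\theta_j=-H_{ij}$. Shift invariance determines the diagonal. Hence $\nabla^2\Phi=H$, and all its weights are positive.

Let $P_{ik}(\theta)=\Pr_\theta(r_i>k)$, with empirical version $\hat P$. The first-order condition is $\sum_kb_k(\hat P_{ik}-P_{ik}(\hat\theta))=0$. By the implicit function theorem, near the true values its solution is a $C^1$ function $\Psi(\hat P,b)$. Moreover, $\Psi(P(\theta),b')=\theta$ for every nearby $b'$. The central limit theorem and the delta method give the stated limit, also when $b$ is estimated. $\blacksquare$

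We now choose the increments. Let $\Delta_k$ be the gap between the $k$th and $(k+1)$th smallest coordinates of $\theta$. Let $\tau=C_0M$, where $C_0$ is a sufficiently large constant depending only on $\pi$. If $\psi$ is bounded, we take $C_0>\sup\psi$.

**Definition 4 (The increments).** Set $b^*_k(\theta)=g(k)+\gamma_k$, where
$$g(t)=\sup_{x\in\mathbb R}\frac1{1+\rho(x)+(t-\mu(x))^2},\qquad \gamma_k=\big(\psi(\Delta_k/2)-\tau\big)_+ .\tag{4}$$

The main term $g(k)$ is a smoothed reciprocal of the density of utilities near position $k$. Passing an alternative earns little where alternatives are crowded. The term $\gamma_k$ matters only across very wide gaps, and it vanishes when $\psi$ is bounded.

**Example 1.** For logistic noise and $\theta=0$ we have $\rho=\mu(m-\mu)/m$. Thus $b_k^*\asymp m/(k(m-k))$, which is the order of the increments of $\ln\frac{k}{m+1-k}$.

## 4 Fisher Information of a Ranking

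The lemmas used from here on are stated and proved in the appendix. Let $D$ be the Laplacian with weights
$$D_{ij}=\int\Big(1+\frac{\lambda(x)}M\Big)\frac{f_i(x)f_j(x)}{1+\rho(x)}\,dx.\tag{5}$$

**Theorem 2.** For every $m$ and $\theta$, we have $D\lesssim I\lesssim MD$.

For exponential tails, $I$ is therefore equivalent up to constants to the Laplacian with weights $\int f_if_j/(1+\rho)$.

**Proof:** Take $b=b^*(\theta)$ and a nonconstant vector $v$. The mean of $\langle v,S\rangle$ has derivative $H[v]$ in direction $v$. The information inequality and Lemma 5 give
$$I[v]\ge H[v]^2/Q[v]\gtrsim H[v]\gtrsim D[v].$$

For the upper bound we construct a vector field for Lemma 2. Put $\hat f_i=f_i/\rho$ and define
$$h=\sum_i\hat f_iv_i,\qquad \mathcal V=\sum_i\hat f_i(v_i-h)^2,\qquad \Lambda^2=\sum_i\hat f_i\ell_i^2 .$$
Since $h'=-\sum_i\hat f_i(v_i-h)\psi_i$, we have $(h')^2\le\mathcal V\Lambda^2$. We claim that
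$$\Lambda^2\lesssim M+\lambda^2,\qquad\text{and}\qquad \lambda^2\lesssim M\ \text{ where }\rho\ge1.\tag{6}$$
Both statements are trivial for bounded $\psi$. Otherwise, Lemma 1(b) gives $\psi_i^2\le\lambda^2+2L\ln(1/\hat f_i)$, and the entropy of $(\hat f_i)$ is at most $\ln m$. If $\rho\ge1$, then some $f_i\ge1/m$, and Lemma 1(b) gives the second statement.

Define
$$\eta_i(X)=\max_{j\ne i}\big(1-\ell_j(X_i)|X_i-X_j|\big)_+,\qquad u_i(X)=(v_i-h(X_i))\,\eta_i(X).$$
If $X_i=X_j$, then $\eta_i=\eta_j=1$, so $u_i-u_j=v_i-v_j$. The field is bounded and locally Lipschitz, and its gradient grows at most linearly. Hence Lemma 2 applies.

Condition on $X_i=x$, and call $j\ne i$ *active* if $|X_j-x|<1/\ell_j(x)$. On this interval $f_j$ varies by a bounded factor, so $j$ is active with probability $\lesssim f_j(x)/\ell_j(x)$. If no index is active, then $\eta_i=0$. Almost surely, $|\nabla\eta_i|^2\lesssim\max_{j\text{ active}}\ell_j(x)^2$, where an empty maximum is zero. Therefore
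$$E[\eta_i^2\mid X_i=x]\lesssim\min\Big\{1,\frac\rho{1+\lambda}\Big\},\qquad E[|\nabla\eta_i|^2\mid X_i=x]\lesssim\min\{M,\rho\Lambda\}.$$
The bound $\rho\Lambda$ follows from $\sum_jf_j\ell_j\le\rho\Lambda$. The bound $M$ is trivial for bounded $\psi$. Otherwise, indices with $\psi_j^2\le4L\ln m$ contribute $O(M)$ to the maximum, and every other index has $f_j\ell_j\lesssim e^{-\psi_j^2/(4L)}\le1/m$.

Lemma 2 now yields
$$I[v]\lesssim\int\rho\,\mathcal V\left(\Lambda^2\min\Big\{1,\frac\rho{1+\lambda}\Big\}+\min\{M,\rho\Lambda\}\right)dx .$$
By (6), the parenthesis is $\lesssim M$ where $\rho\ge1$ and $\lesssim(M+\lambda)\rho$ where $\rho<1$. In both cases it is $\lesssim(M+\lambda)\rho/(1+\rho)$. Finally, $\rho^2\mathcal V=\sum_{i<j}f_if_j(v_i-v_j)^2$, so $I[v]\lesssim MD[v]$. $\blacksquare$

## 5 Efficiency of Recentered Breaking

**Theorem 3 (Main theorem).** There is a constant $C$, depending only on $\pi$, such that for every $m$ and every $\theta\in\mathbb R^m$, the asymptotic covariance $\Sigma$ of $\mathrm{RAB}(b^*(\theta))$ satisfies
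$$I^{-1}\preceq\Sigma\preceq CM\,I^{-1}.$$

**Proof:** Lemma 5 gives $Q\lesssim H$ and $D\lesssim H$. Theorem 2 then gives $I\lesssim MH$, and (1) gives the upper bound. The lower bound is the information inequality $HQ^{-1}H\preceq I$. $\blacksquare$

Section 7 obtains the same covariance without knowledge of $\theta$.

## 6 Efficiency of RBCML

An estimator is *regular* at $\theta$ if the limit law of $\sqrt n(\hat\theta-\theta_n)$ under $\theta_n=\theta+t/\sqrt n$ does not depend on $t$. The next theorem covers all regular functions of the pairwise counts. These include RBCML with uniform breaking and fixed or consistently estimated weights, as well as the generalized method of moments.

**Theorem 4 (The cost of uniform breaking).** For each large $m$ there is a parameter of range $O(\ln m)$ at which every regular estimator based on the pairwise counts has inefficiency

(a) $\gtrsim\sqrt m/(\ln m)^{7/4}$ for standard Gaussian noise;

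(b) at least $m^{1-o(1)}$ if $\psi$ is bounded;

(c) at least $m^{1/4-o(1)}$ along an infinite sequence of $m$, for every $\pi$ in Definition 1.

The same bounds hold for $\operatorname{tr}\Sigma/\operatorname{tr}I^{-1}$.

**Proof:** Let $B=(B_{ij})_{i<j}$. Every ranking has positive probability, and swapping two adjacent alternatives changes exactly one coordinate of $B$. Thus the differences of values of $B$ generate the full integer lattice, and $\Omega=\operatorname{Cov}(B)$ is nonsingular.

The lattice local limit theorem (Bhattacharya and Rao, 1976, §22) therefore approximates the point probabilities of the counts by the Gaussian density with the same mean and covariance. Its Fourier proof is uniform for $\theta$ in compact sets. Taking ratios shows that the counts are locally asymptotically normal with information $J=G^\top\Omega^{-1}G$, where $G$ is the Jacobian of $E_\theta B$. By the convolution theorem (Hájek, 1970), every regular estimator has $\Sigma\succeq J^{-1}$. Its inefficiency is thus at least $I[v]/J[v]$ for every nonconstant $v$.

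Let $N=m-1$ and define $\xi$ by $\bar F(\xi)=1/N$. Give $a_1,\dots,a_N$ mean $0$, and give $a_m$ mean $-\Delta$, where $\Delta=\xi+y$ and $y\ge0$. By Lemma 6, for $0\le x\le\Delta-1$,
$$\frac{I[e_m]}{J[e_m]}\gtrsim\frac{\pi(y)}{J[e_m]}\gtrsim\frac{\pi(y)\,\bar F(\Delta-x)\,\bar F(x)^2}{\varphi(\Delta)^2}.\tag{7}$$

(a) Take $x=y=\xi/2$. Since $\varphi(\Delta)\asymp e^{-\Delta^2/4}$, the right side of (7) has order $e^{3\xi^2/4}/(N\xi^2)$. Using $e^{\xi^2/2}\asymp N/\xi$, this is of order $\sqrt N/\xi^{7/2}$.

For the other parts take $y=0$. Convexity of $V$ and Lemma 1(a) give $\xi=O(\ln m)$ and $V(\xi)\sim\ln m$. We also have
$$\varphi(\xi)\lesssim(1+\xi)\,\pi(\xi/2)^2 .$$
Indeed, log-concavity gives $\pi(t)\pi(\xi-t)\le\pi(\xi/2)^2$, and the integral outside $[0,\xi]$ is at most $\pi(\xi)\le\pi(\xi/2)^2/\pi(0)$.

(b) Here $V(t)/t$ has a finite positive limit, so $\varphi(\xi)\le m^{-1+o(1)}$. Take $x=0$ in (7).

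(c) With $x=\xi/2$, Lemma 1(a) shows that (7) is $\gtrsim e^{V(\xi/2)}/(1+\xi)^5$. Because $V(t)=O(t^2)$, we have $\limsup_{t\to\infty}V(t/2)/V(t)\ge1/4$. Along a sequence of $t$ attaining the limit superior, choose the least $m$ with $\xi\ge t$. Then $V(t)\sim\ln m$, so $V(\xi/2)\ge V(t/2)\ge(1/4-o(1))\ln m$.

It remains to treat traces. By symmetry, the all-ones vector of $\mathbb R^N$ is an eigenvector of $I$ and $J$, with eigenvalues $I[e_m]/N$ and $J[e_m]/N$. The other eigenvalues of $I$ are $\gtrsim1$ by Theorem 2, since $D_{ij}\gtrsim1/m$ for $i,j\le N$. Hence $\operatorname{tr}I^{-1}\lesssim N/\pi(y)$, while $\operatorname{tr}J^{-1}\ge N/J[e_m]$. The ratio is again bounded below by (7). $\blacksquare$

The exponents in (a) and (b) are exact. For Gaussian noise, define $\mathcal W^*(\theta)$ by
$$w_{ij}=\min\Big\{1,\frac{e^{d_{ij}^2/12}}{\nu_i+\nu_j}\Big\},\qquad \nu_i=\sum_{l=1}^m\big(1-\sqrt M\,d_{il}\big)_+ .\tag{8}$$
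Here $\nu_i\in[1,m]$ is a smoothed count of the alternatives near $a_i$. The weights discount pairs that are close together and crowded.

**Theorem 5 (Worst-case optimal weights).**

(a) For standard Gaussian noise, $\mathrm{RBCML}(\mathcal G_{\rm u},\mathcal W^*(\theta))$ has inefficiency $\lesssim\sqrt m\,M^{5/2}$ at every $\theta$.

(b) For standard Gaussian noise and large $m$, $\mathrm{RBCML}(\mathcal G_{\rm u},\mathcal W_{\rm u})$ has inefficiency $\gtrsim m^{2/3}/(\ln m)^{3/2}$ at some $\theta$.

(c) If $\psi$ is bounded, $\mathrm{RBCML}(\mathcal G_{\rm u},\mathcal W_{\rm u})$ has inefficiency $\lesssim m$ at every $\theta$.

**Proof:** Put $\alpha(d)=\varphi(d)/[p(d)(1-p(d))]$ and $c_{ij}=w_{ij}\alpha(d_{ij})$. Differentiating the composite likelihood gives the asymptotic covariance $H^{-1}QH^{-1}$ (Zhao and Xia, 2018, Theorem 5), where in this proof $H$ is a Laplacian and
$$H_{ij}=c_{ij}\varphi(d_{ij}),\qquad Q[u]=\operatorname{Var}\sum_{i<j}c_{ij}(u_i-u_j)B_{ij}.\tag{9}$$
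For Gaussian noise, $\alpha(d)\asymp1+d$ and $\varphi(d)\asymp e^{-d^2/4}$.

(a) We first bound $Q$. For $d\ge0$,
$$EF(\varepsilon_1-d)^2\le\Pr\big(\varepsilon_1-\tfrac12(\varepsilon_2+\varepsilon_3)>d\big)\le e^{-d^2/3}.$$
By symmetry, $F_j(X_i)$ has standard deviation at most $e^{-d_{ij}^2/6}$, whichever mean is larger. The orthogonal decomposition of the sum in (9) into one-variable and two-variable terms gives
$$Q[u]\le\sum_i\Big(\sum_{j\ne i}c_{ij}|u_i-u_j|e^{-d_{ij}^2/6}\Big)^2+\sum_{i<j}c_{ij}^2(u_i-u_j)^2\operatorname{Var}B_{ij}.$$
The second sum is at most $H[u]$ because $w_{ij}\le1$. By Cauchy–Schwarz, the first is
$$\lesssim H[u]\,\max_i\sum_{j\ne i}c_{ij}e^{-d_{ij}^2/12}.$$
In the last sum, indices with $d_{ij}>5\sqrt M$ contribute $O(1)$ in total. Every other index contributes $\lesssim\sqrt M/\nu_j$. The means of these indices are covered by $O(M)$ intervals of length $1/(2\sqrt M)$, and $\sum1/\nu_j\le2$ within each interval. Therefore $Q\lesssim M^{3/2}H$.

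Next we show $D_{ij}\lesssim\sqrt m\,H_{ij}$. Write $d=d_{ij}$ and note that $\lambda(x)\le|x-\theta_i|$. If $w_{ij}=1$, dropping the denominator in (5) gives $D_{ij}\lesssim(1+d)e^{-d^2/4}\asymp H_{ij}$.

If $w_{ij}<1$, then $d\le5\sqrt M$. Assume $\nu_i\ge\nu_j$. At least $\nu_i$ means lie within $M^{-1/2}$ of $\theta_i$, so
$$\rho(x)\gtrsim\nu_if_i(x)\,e^{-|x-\theta_i|/\sqrt M}.$$
Use $1+\rho\ge\sqrt\rho$ and complete the square:
$$D_{ij}\lesssim\frac{e^{-d^2/6}}{\sqrt{\nu_i}}\int(1+|z|)\,e^{|z|/(2\sqrt M)}e^{-\frac34(z-2d/3)^2}dz\lesssim\frac{(1+d)e^{-d^2/6}}{\sqrt{\nu_i}}\lesssim\sqrt m\,H_{ij}.$$
Theorem 2 gives $I\lesssim M\sqrt m\,H$, and (1) proves (a).

(b) Let $N=m-2$ and $d=2\sqrt{\ln N}$. Take $\theta_1=\theta_2=-d$ and all other means $0$. The vector $u=e_1-e_2$ is an eigenvector of $H$ with eigenvalue $2H_{12}+NH_{13}\asymp d$.

Given $X_1$, the conditional mean of the sum in (9) is $2c_{12}F(X_1+d)+Nc_{13}F(X_1)$ plus a constant. Both terms increase with $X_1$, so their covariance is nonnegative. Lemma 1(e) with $x=d/3$ gives
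$$\Sigma[u]\gtrsim N^2\operatorname{Var}F(X_1)\gtrsim N^2e^{-d^2/3}/d^3=N^{2/3}/d^3 .$$
The comparison $B_{12}$ alone gives $I[v]\ge4\varphi(0)^2(v_1-v_2)^2$ for all $v$. Hence $I^{-1}[u]\lesssim1$.

(c) Each $B_{ij}$ shares an alternative with fewer than $2m$ indicators, itself included, and is independent of the rest. Thus $Q\preceq2mH$. Log-concavity of $\varphi$ gives $\alpha(d)\ge2\varphi(0)$, so $H_{ij}\gtrsim\varphi(d_{ij})\gtrsim D_{ij}$. Apply Theorem 2 and (1). $\blacksquare$

## 7 The Adaptive Algorithm

As in the adaptive RBCML of Zhao and Xia, we compute the weights from a pilot estimate.

**Algorithm 1 (Adaptive recentered breaking).**

1. Count how often each alternative takes each position.
2. Compute $\theta^{(0)}=\mathrm{RAB}(1,\dots,1)$, which uses the Borda scores.
3. Compute $b^*(\theta^{(0)})$ from (4).
4. Output $\mathrm{RAB}(b^*(\theta^{(0)}))$.

**Corollary 1.** Algorithm 1 is consistent and asymptotically normal, and its covariance satisfies the bounds of Theorem 3 at every $\theta$.

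**Proof:** For fixed $m$, the functions $\rho(x)$ and $\mu(x)$ are Lipschitz in $\theta$, uniformly in $x$. Hence $b^*$ is continuous. The pilot is consistent, so the last statement of Theorem 1 applies. $\blacksquare$

The weights (8) are also continuous. By the same argument, Theorem 5(a) holds when they are computed from the pilot $\mathrm{RBCML}(\mathcal G_{\rm u},\mathcal W_{\rm u})$.

Only Step 1 reads the rankings. Step 3 consists of one-dimensional maximizations. The gradient in Steps 2 and 4 uses
$$ES_i=\int f_i(x)\sum_ks_k\Pr\big(\#\{l\ne i:X_l<x\}=k-1\big)\,dx .$$
The probabilities are the coefficients of the polynomial $\prod_{l\ne i}(1-F_l(x)+F_l(x)z)$. Each integrand therefore takes $O(m^2)$ operations to evaluate, independently of $n$.

## 8 Summary and Future Work

Uniform breaking has worst-case inefficiency $m^{1/2+o(1)}$ for Gaussian RUMs and $m^{1-o(1)}$ for exponential tails, even with the best use of the counts. Recentered adjacent breaking reduces these factors to $O(\ln m)$ and $O(1)$ at every parameter.

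Our statements concern the limit $n\to\infty$ and are uniform in $m$ and $\theta$. We have not optimized the constants, and we make no claim about which method is better for small $m$. Open questions include whether the logarithm is necessary for Gaussian noise, finite-sample guarantees, and extensions to partial orders.

## Appendix: Proofs

We use the standard fact that $\bar F$ and $\varphi$ are log-concave. In particular, $\varphi$ is nonincreasing on $[0,\infty)$, and
$$\bar F(x+t)\le2\bar F(x)\bar F(t)\qquad(x,t\ge0).\tag{10}$$
The bound $V''\le L$ gives
$$\pi(x)\lesssim e^{-\psi(x)}\pi(x-1)\qquad(x\in\mathbb R).\tag{11}$$

**Lemma 1.**

(a) $F\bar F\asymp\pi/\ell$.

(b) For $0\le x\le y$, we have $\psi(y)^2-\psi(x)^2\le2L\ln(\pi(x)/\pi(y))$. In particular, $\pi\lesssim e^{-\psi^2/(2L)}$.

(c) $F(x)^2\lesssim F(x-1)$ for all $x$.

(d) Let $d\ge0$, and let $Z$ have density $\pi(d/2+z)\pi(d/2-z)/\varphi(d)$. Then
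$$E\big(\psi(d/2+Z)-\psi(d/2-Z)\big)^2\le2L,\qquad -(\ln\varphi)'(d)\ge\psi(d/2)-\sqrt L .$$

(e) For $0\le x\le d-1$, we have $\operatorname{Var}F(\varepsilon_1-d)\gtrsim\bar F(d-x)\bar F(x)^2$.

**Proof:** (a) For $x,t\ge0$,
$$\max\{t\psi(x),\,V(t)-V(0)\}\le V(x+t)-V(x)\le t\psi(x)+Lt^2/2 .$$
Integrating the negative exponentials over $t$ gives $\bar F(x)\asymp\pi(x)/\ell(x)$. Use symmetry for $x<0$.

(b) Integrate $(\psi^2)'\le2LV'$ on $[x,y]$.

(c) This is clear for $x\ge0$. For $x=-y<0$, parts (a) and (b) give
$$\bar F(y+1)\gtrsim\pi(y)e^{-\psi(y)}/\ell(y)\gtrsim\pi(y)^2\gtrsim\bar F(y)^2.$$

(d) Let $U(z)=V(d/2+z)+V(d/2-z)$. Integration by parts gives $EU'(Z)^2=EU''(Z)\le2L$, which is the first claim. Also,
$$-(\ln\varphi)'(d)=\tfrac12E[\psi(d/2+Z)+\psi(d/2-Z)].$$
The larger of the two terms is at least $\psi(d/2)$, and they differ by $|U'(Z)|$. This gives the second claim.

(e) The variable is at most $\bar F(d)$ with probability $1/2$, and at least $\bar F(x)$ with probability $\bar F(d-x)$. Its variance is thus at least $\frac12\bar F(d-x)(\bar F(x)-\bar F(d))^2$. By (10), $\bar F(d)\le2\bar F(1)\bar F(x)$, and $2\bar F(1)<1$. $\blacksquare$

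**Lemma 2.** Let $v\in\mathbb R^m$. Let $u:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, with $u$ and $\nabla u$ polynomially bounded. Suppose that $u_i(x)-u_j(x)=v_i-v_j$ whenever $x_i=x_j$. Then
$$I[v]\le L\,E|u(X)|^2+\sum_iE|\nabla u_i(X)|^2 .$$

**Proof:** Let $f(x)=\prod_if_i(x_i)$ and
$$\delta(u)=-\operatorname{div}(fu)/f=\sum_i\big(u_i\psi_i(x_i)-\partial_iu_i\big).$$
The derivative of the log-likelihood of $R$ in direction $v$ is $E[\delta(v)\mid R]$.

Each ranking corresponds to a cone whose faces lie in hyperplanes $x_i=x_j$. The field $v-u$ is tangent to all these faces, and $f$ decays at least exponentially. The divergence theorem gives $E[\delta(v-u)\mid R]=0$. By Jensen's inequality, $I[v]\le E\delta(u)^2$.

For smooth $u$, two integrations by parts give
$$E\delta(u)^2=E\sum_iV''(\varepsilon_i)u_i^2+E\sum_{i,j}\partial_iu_j\,\partial_ju_i .$$
The identity extends to our $u$ by mollification. Cauchy–Schwarz bounds the last term. $\blacksquare$

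**Lemma 3.** The function $g$ in (4) has the following properties.

(a) For every $z\in\mathbb R$, $\int_{\mu(z)}^{\mu(z+1)}g(t)\,dt\lesssim1$.

(b) For $x,t\in\mathbb R$, put $\zeta=1+|t-\mu(x)|/(1+\sigma(x))$. Then
$$\zeta^{-2}g(\mu(x))\lesssim g(t)\lesssim\zeta^4g(\mu(x)),\qquad\Big|\int_{\mu(x)}^tg\Big|\lesssim\zeta^3 .$$

**Proof:** (a) If $x\le y\le x'$ lie in $[z,z+1]$, then $\rho(y)\lesssim\rho(x)+\rho(x')$. Indeed, $f_i$ is monotone on $[x,x']$ unless $\theta_i\in[x,x']$, in which case $f_i\asymp1$ there.

Let $x_0$ minimize $\rho$ on $[z,z+1]$, and put $t_0=\mu(x_0)$. For $t\in[\mu(z),\mu(z+1)]$, let $y(t)=\mu^{-1}((t+t_0)/2)$. Each $x$ in the supremum defining $g(t)$ falls into one of three cases.

- If $x\notin[z,z+1]$, then $|t-\mu(x)|\ge\min\{t-\mu(z),\,\mu(z+1)-t\}$.
- If $x\in[z,z+1]$ and $y(t)$ lies between $x_0$ and $x$, then $\rho(x)\gtrsim\rho(y(t))$.
- Otherwise, $|t-\mu(x)|\ge|t-t_0|/2$.

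Consequently,
$$g(t)\lesssim\frac1{\rho(y(t))}+\sum_{t'\in\{t_0,\,\mu(z),\,\mu(z+1)\}}\frac1{1+(t-t')^2}.$$
Since $dt=2\rho(y)\,dy$, the first term integrates to at most $2$. The other terms have bounded integrals.

(b) The function $\omega=g^{-1/2}$ is at least $1$. It is an infimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. We have $|q_i'|\le F_i'$, and $\sigma^2\lesssim\rho$ by Lemma 1(a). Hence for every $y$,
$$\sigma^2(x)\le\sigma^2(y)+|\mu(x)-\mu(y)|\lesssim1+\rho(y)+(t-\mu(y))^2+|t-\mu(x)| .$$
Take the infimum over $y$ and write $\sigma=\sigma(x)$. This gives $(1+\sigma)^2\lesssim\omega(t)^2+\zeta(1+\sigma)$, and therefore
$$1+\sigma\lesssim\zeta\,\omega(t).\tag{12}$$
In particular, $1+\sigma\lesssim\omega(\mu(x))$. Combining these bounds with $|\omega(t)-\omega(\mu(x))|\le\zeta(1+\sigma)$ gives
$$\omega(t)\lesssim\zeta\,\omega(\mu(x)),\qquad \omega(\mu(x))\lesssim\zeta^2\omega(t).$$
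This proves the first claim. Finally, (12) shows that $g\lesssim\zeta^2/(1+\sigma)^2$ between $\mu(x)$ and $t$, an interval of length at most $\zeta(1+\sigma)$. $\blacksquare$

**Lemma 4.** Let $H^g$ and $Q^g$ be the matrices of Theorem 1 for $b_k=g(k)$. Then
$$H^g_{ij}\gtrsim\int\frac{f_if_j}{1+\rho}\gtrsim\frac{\varphi(d_{ij})}m,\qquad Q^g\lesssim H^g .$$

**Proof:** The variable $K_{ij}(x)-1$ is a sum of independent Bernoulli variables. Its variance is at most $\sigma^2(x)$, and $|EK_{ij}(x)-\mu(x)|\le1$. Take $t=K_{ij}(x)$ in Lemma 3(b). By Bernstein's inequality, each moment of $\zeta$ is bounded by an absolute constant. Writing $\|\cdot\|_2$ for the $L^2$ norm, we obtain
$$Eg(K_{ij}(x))\asymp\|g(K_{ij}(x))\|_2\asymp g(\mu(x)),\qquad\Big\|\int_{\mu(x)}^{K_{ij}(x)}g\Big\|_2\lesssim1 .\tag{13}$$
Since $g(\mu(x))\ge1/(1+\rho(x))$ and $\rho\lesssim m$, the bounds on $H^g_{ij}$ follow.

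Fix $u\in\mathbb R^m$ and let $T=\langle u,S\rangle$. The Efron–Stein inequality states that $\operatorname{Var}T\le\sum_iE\operatorname{Var}_iT$, where $\operatorname{Var}_i$ is the variance over $X_i$ with the other utilities fixed.

Fix $i$, and write $G_j=g(K_{ij}(X_j))$ for $j\ne i$. These numbers do not depend on $X_i$. As a function of $X_i$,
$$T=\text{constant}+\sum_{j\ne i}G_j(u_i-u_j)\mathbf 1\{X_i>X_j\}.$$
By Lemma 1(a), the derivative $f_i/q_i$ of $\ln(F_i/(1-F_i))$ is at least a constant $2c>0$. So for $x\le y$,
$$\operatorname{Cov}(\mathbf 1\{X_i>x\},\mathbf 1\{X_i>y\})=F_i(x)(1-F_i(y))\le\sqrt{q_i(x)q_i(y)}\,e^{-c(y-x)} .$$
Expanding the variance and applying the arithmetic–geometric mean inequality gives
$$\operatorname{Var}_iT\le\sum_{j\ne i}(u_i-u_j)^2\,q_i(X_j)\,G_jZ_j,\qquad Z_j=\sum_{l\ne i}G_l\,e^{-c|X_l-X_j|}.\tag{14}$$

Condition on $X_j=x$, and let $t\ge1$ be an integer. The number $K_{il}(X_l)$ is the rank of $X_l$ among the utilities other than $X_i$. For $|X_l-x|\le t$, these ranks are distinct integers between $K_{ij}(x-t)$ and $K_{ij}(x+t)$. Moreover, $g\le1$, and $g$ changes by at most a factor $4$ over a unit interval. Thus
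$$\sum_{l\ne i:\,|X_l-x|\le t}G_l\le1+4\int_{K_{ij}(x-t)}^{K_{ij}(x+t)}g .$$
The limits of integration do not depend on $X_j$. Split the integral at $\mu(x-t)$ and $\mu(x+t)$. Lemma 3(a) and (13) show that its $L^2$ norm is $\lesssim t$. Summing against $e^{-c(t-1)}$ gives $E[Z_j^2\mid X_j=x]\lesssim1$.

By Cauchy–Schwarz and (13),
$$E[G_jZ_j\mid X_j=x]\lesssim Eg(K_{ij}(x)).$$
Insert this and $q_i\lesssim f_i$ into (14). We get $E\operatorname{Var}_iT\lesssim\sum_{j\ne i}H^g_{ij}(u_i-u_j)^2$. Summing over $i$ finishes the proof. $\blacksquare$

**Lemma 5.** For $b=b^*(\theta)$, the matrices of Theorem 1 satisfy $D\lesssim H$ and $Q\lesssim H$.

**Proof:** If $\psi$ is bounded, then $\gamma=0$ and $\lambda\lesssim1$, so this is Lemma 4. Otherwise $\tau=C_0(1+\ln m)$. Relabel so that $\theta_1\le\dots\le\theta_m$, and note that $H_{ij}\ge H^g_{ij}$.

By Lemma 1(a,b), a utility and its mean lie on opposite sides of $x$ with probability $\lesssim e^{-\lambda(x)^2/(2L)}$. For large $C_0$, a union bound gives
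$$\Pr(K_{ij}(x)=k)\ge\tfrac12\quad\text{if } i\le k<j,\ \ \theta_k<x<\theta_{k+1},\ \ \lambda(x)\ge\tau/2 .\tag{15}$$

**Step 1: $D\lesssim H$.** Fix $i<j$ and split the integral (5) into three regions.

- The region $\lambda\le2\tau$ contributes $\lesssim H^g_{ij}$ by Lemma 4. Elsewhere the integrand is at most $2\lambda f_if_j$.
- Suppose $\lambda(x)>2\tau$ and $x>\theta_j$. By (11), $\lambda(x)(f_if_j)(x)\lesssim m^{-1}(f_if_j)(x-1)$. This region contributes $\lesssim\varphi(d_{ij})/m\lesssim H^g_{ij}$. The case $x<\theta_i$ is symmetric.
- Suppose $\lambda(x)>2\tau$ and $\theta_k<x<\theta_{k+1}$ with $i\le k<j$. Then $\lambda(x)\le\psi(\Delta_k/2)$, so $\gamma_k\ge\lambda(x)/2$. By (15), $Eb_{K_{ij}(x)}\ge\lambda(x)/4$. This region contributes $\lesssim H_{ij}$.

**Step 2: reduction to pairs.** Scores are linear in the increments. By Lemma 4, it remains to show that $ET^2\lesssim H[u]$ for
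$$T=\sum_k\gamma_k\sum_iu_i\big(\mathbf 1\{r_i>k\}-\mathbf 1\{i>k\}\big).$$
For each $k$, the indices $i\le k$ with $r_i>k$ can be matched to the indices $j>k$ with $r_j\le k$. Every matched pair has $B_{ij}=1$. Hence
$$|T|\le\sum_{i<j}\Gamma_{ij}|u_i-u_j|B_{ij},\qquad\Gamma_{ij}=\sum_{i\le k<j}\gamma_k .\tag{16}$$

For a pair with $\Gamma_{ij}>0$, let $\Delta_k$ be the largest gap between $\theta_i$ and $\theta_j$. Put $d=d_{ij}$ and $\beta=\psi(\Delta_k/2)>\tau$. For large $C_0$, Lemma 1(d) gives $-(\ln\varphi)'\ge\beta/2$ on $[\Delta_k,\infty)$. Therefore
$$EB_{ij}=p(d)\le\frac2\beta\,\varphi(d)\le\frac2\beta\,e^{-\beta(d-\Delta_k)/2}\varphi(\Delta_k).\tag{17}$$
Call the pair *tight* if $d<\Delta_k+1$, and *loose* otherwise.

**Step 3: loose pairs.** Since $\Gamma_{ij}\le m\beta$, inequality (17) gives $\Gamma_{ij}^2p(d)\lesssim m^{-6}\varphi(\Delta_k)$ for $C_0\ge32$. Because $\Delta_k$ is the largest gap, Lemma 4 gives
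$$\varphi(\Delta_k)(u_i-u_j)^2\le m\sum_{l=i}^{j-1}\varphi(\Delta_l)(u_{l+1}-u_l)^2\lesssim m^2H[u].$$
Each loose term in (16) thus has $L^2$ norm $\lesssim m^{-2}\sqrt{H[u]}$. There are at most $m^2$ such terms, so their sum has second moment $\lesssim H[u]$.

**Step 4: tight pairs.** The other gaps between $\theta_i$ and $\theta_j$ total less than $1$, so $\Gamma_{ij}=\gamma_k\le\beta$. Let $Z$ be as in Lemma 1(d). The point $x=(\theta_i+\theta_j)/2+Z$ has density $f_if_j/\varphi(d)$. By Markov's inequality, with probability at least $1/2$,
$$\psi(d/2-|Z|-1)\ge\beta-2\sqrt L-L\ge\tau/2 .$$
On this event, $x$ satisfies the conditions in (15). Hence $H_{ij}\ge\gamma_k\varphi(d)/4$, and (17) gives
$$\Gamma_{ij}^2\,EB_{ij}\le8H_{ij}.\tag{18}$$

It remains to control cross terms. Both $E[B_{ij}\mid X_i]$ and $E[B_{ij}\mid X_j]$ have the law of $F(\varepsilon_1-d)$. We claim that
$$\int\pi(x)F(x-d)^2dx\lesssim m^{-2}p(d).\tag{19}$$
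For $x\le d/2$, we have $F(x-d)\le\bar F(d/2)\lesssim m^{-2}$. For $x>d/2$, inequality (11) and Lemma 1(c) bound the integrand by a constant times $e^{-\tau}\pi(x-1)F(x-1-d)$. Since $p(d)=\int\pi(x)F(x-d)\,dx$, the claim follows.

Two distinct tight pairs $e,e'$ share at most one alternative. Their indicators are independent given its utility, or independent outright if the pairs are disjoint. In either case, Cauchy–Schwarz and (19) give
$$EB_eB_{e'}\lesssim m^{-2}\sqrt{EB_e\,EB_{e'}} .$$
There are at most $m^2$ pairs. The second moment of the tight part of (16) is therefore at most a constant times the sum of its diagonal terms. By (18), that sum is $\lesssim H[u]$. $\blacksquare$

**Lemma 6.** In the configuration of Theorem 4, with $N\ge2$ and $0\le x\le\Delta-1$,
$$I[e_m]\gtrsim\pi(y),\qquad J[e_m]\lesssim\frac{\varphi(\Delta)^2}{\bar F(\Delta-x)\bar F(x)^2}.$$

**Proof:** Let $Y=\min_{j\le N}X_j$. Then $\Pr(Y\le-\xi)\ge1-1/e$. By (10), $\Pr(Y\le-\xi-t)\le2\bar F(t)$ for $t\ge0$. Choose $t_0$ with $\bar F(t_0)=1/8$. Then $Y+\Delta\in[y-t_0,y]$ with probability at least $1/3$.

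The probability that $a_m$ is not ranked last is $P=E\bar F(Y+\Delta)$. Its derivative in $\theta_m$ is
$$P'=E\pi(Y+\Delta)\ge\tfrac13\min\{\pi(y),\pi(t_0)\}\gtrsim\pi(y).$$
Since $\bar F\lesssim\pi$ on $[0,\infty)$,
$$P\lesssim P'+\Pr(Y+\Delta<0)\le P'+2\bar F(y)\lesssim P'.$$
Thus $I[e_m]\ge(P')^2/P\gtrsim\pi(y)$.

By the definition of $J$, the number $J[e_m]$ is the maximum of $(\partial_{\theta_m}ET)^2/\operatorname{Var}T$ over nonzero linear combinations $T$ of the $B_{ij}$. Averaging $T$ over relabelings of $a_1,\dots,a_N$ preserves the derivative and does not increase the variance. It turns comparisons among these alternatives into constants. So the maximum is attained by $T=\sum_{j\le N}B_{mj}$.

The mean of this statistic has derivative $N\varphi(\Delta)$. Its variance is at least $\operatorname{Var}E[T\mid X_m]=N^2\operatorname{Var}F(X_m)$. Lemma 1(e) completes the proof. $\blacksquare$
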